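\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.04in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathcal C}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Ex}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Dtwo}{D^{L_2}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}

\title{The Second-Smallest Quadratic Discrepancy\\
At Hamming Code Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perfect one-error-correcting codes have the least quadratic ball discrepancy
among codes of their length and cardinality. We ask which code comes next,
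and whether it is a perfect code with a single misplaced word. For a fixed
alphabet size $q$ and all sufficiently large lengths that admit a perfect
code, the answer is yes exactly when $q\in\{3,4,5\}$. At these lengths and for
$q\leq7$, we determine the second-smallest discrepancy and all codes that
attain it; for $q\in\{2,6,7\}$, two codewords must swap symbols. Large
alphabets behave differently. For each prime power $q\geq16$, as the length
grows, the gap above the minimum is exponentially smaller than the cost of
misplacing one word, and every second-best code leaves exponentially many
words uncovered. Among prime powers, whether this exponential saving occurs
remains open only for $q\in\{9,11,13\}$.
\end{abstract}

\section{Introduction}

A perfect code is evenly spread at its packing radius. It is also the most
evenly spread code of its size when all radii are counted together. Barg
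proved this for binary codes \cite{Barg}, and Zabokritskiy showed that over
every alphabet the perfect codes, when they exist, are exactly the minimizers
\cite{Z}. For $q\geq4$, this is closely tied to the universal optimality of
Hamming codes \cite{AB,CZ}. Here we study the best code that is not perfect.

Let $G$ be an alphabet of size $q$, and let $B(x,t)$ denote the Hamming ball
of radius $t$ about $x\in G^n$. The quantity being minimized, over all
$N$-element subsets $\C\subseteq G^n$, is the total quadratic ball discrepancy
\[
 \Dtwo(\C)\triangleq\sum_{t=0}^n\sum_{x\in G^n}
 \left(\frac{|\C\cap B(x,t)|}{N}-\frac{|B(x,t)|}{q^n}\right)^2.
\]
Throughout, \emph{perfect} means perfect one-error-correcting, and a
\emph{hole} is a word at distance more than one from the code. We write
$\Gamma_q(n)/N^2$ for the difference between the discrepancy of the best
nonperfect code and that of a perfect code.

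Grishin and Zabokritskiy \cite{GZ} bounded the discrepancy excess from below
by a multiple of the tiling defect $\sum_x(|\C\cap B(x,1)|-1)^2$; a quantum
version appears in \cite{ZQ}. Since a nonzero defect is at least four, their
inequality gives $\Gamma_q(n)\geq4\kappa_{n,q}/q^2$ with an explicit
$\kappa_{n,q}$ \cite[Proposition~2.2 and Theorem~4.2]{GZ}. This is the best
earlier bound that we know. It is $o(q^n)$ for every $q$, and for $q\geq5$ it
is $O(\beta_q^n)$ with $\beta_q=4((q-2)/2)^{2/q}<\min\{q,6\}$.

The comparison with the tiling defect suggests a candidate for second place.
Change one symbol in one word of a perfect code. This creates only
$(n-1)(q-1)$ holes and raises $N^2\Dtwo$ by $(2+o(1))q^{n-1}$. Is any
nonperfect code better? We show that, for long codes, the answer is no for
$q\in\{3,4,5\}$ and yes for every other alphabet size. Over large fields, the
second-best code has exponentially many holes. Thus discrepancy and tiling
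defect have the same minimizers, but can disagree sharply about the runner-up.

The main tool is an expression for the excess through the marginals of an
integer-valued function on random sets of coordinates. The underlying identity
is a form of the binomial-moment identities of \cite{AB}; related marginal
expansions are used in \cite{ZQ}. What we add is the integrality of these
marginals, which a linear program for the distance distribution does not see.
The difference of two perfect codes is a bitrade, and the least size of
bitrades has been studied in \cite{EV,Val}. Our problem concerns the difference
of a perfect and a nonperfect code.

\paragraph{Results and their scope}
In each item, $q$ is fixed and $n$ is sufficiently large.
\begin{enumerate}
\item For $q\leq7$, if a perfect code of length $n$ exists, we find
$\Gamma_q(n)$ exactly and classify the codes that attain it. The gap has order
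$q^n$. No perfect code of length greater than one is known for $q=6$.
\item For $q\geq4$, under the arithmetic conditions alone, we bound the excess
in terms of a power of the number of holes. For $q\geq8$ we obtain
$\Gamma_q(n)\geq8^{n-o(n)}$, which is the true growth rate for $q=8$.
\item For prime powers $q\geq16$, we construct nonperfect codes whose excess is
exponentially smaller than $q^n/N^2$. In characteristic $p$, we also obtain
$\Gamma_q(n)\leq(12p\ln q)^n$.
\end{enumerate}
We do not determine the exact gap for $q\geq8$, or its exact growth rate for
$q\geq9$.

\paragraph{Organization}
Section~\ref{sec:main} states the theorems. Section~\ref{sec:spectral} writes
the excess as a quadratic form, and Section~\ref{sec:marginals} bounds that
form on integer-valued functions. Sections~\ref{sec:small} and~\ref{sec:large}
treat small and large alphabets. One asymptotic estimate is proved in the
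appendix.

\section{The discrepancy gap and the main results}
\label{sec:main}

Regard $G$ as an abelian group. A length $n\geq3$ is \emph{admissible} if
\[
 V\triangleq1+n(q-1),\qquad N\triangleq q^n/V,\qquad k\triangleq V/q
\]
are integers. Then $n=qm+1$, where $m\triangleq n-k$. Every length $n\geq3$
that admits a perfect code is admissible. For a prime power $q$, the admissible
lengths are those of the Hamming codes. For $1\leq w\leq n$, let $W(w)$ be the
sum of the squared coefficients of
\[
 (1+(q-1)z)^{n-w}(1-z)^{w-1}.
\]
For an $N$-word code $\C$, define the scaled excess and the gap by
\[
 \Ex(\C)\triangleq N^2\left(\Dtwo(\C)-\frac{V-1}{q^n}W(k)\right),
 \qquad
 \Gamma_q(n)\triangleq\min_{\C\text{ not perfect}}\Ex(\C).
\]
By \cite[Theorem~2.2]{Z}, $\Ex(\C)\geq0$, with equality exactly for perfect
codes. We call a code \emph{second-best} if $\Ex(\C)=\Gamma_q(n)$. Implied
constants, and positive constants denoted by $c$, depend only on $q$.

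Three modifications of a perfect code occur in the classification. A
\emph{shift} changes one symbol of one codeword. An \emph{exchange} takes two
codewords at distance three and swaps their symbols in one of the coordinates
where they differ. For $q=2$, a \emph{double exchange} takes two codewords at
distance four and swaps their symbols in two such coordinates.

\begin{theorem}[Exact gap for small alphabets]
\label{thm:small}
Let $2\leq q\leq7$. If $n$ is sufficiently large and $G^n$ contains a perfect
code, then
\[
 \Gamma_q(n)=
 \begin{cases}
  2q^{n-1}-2W(k),&q\in\{3,4,5\},\\
  8(2q-3)q^{n-3}-4W(k),&q\in\{2,6,7\}.
 \end{cases}
\]
The second-best codes are exactly those obtained from a perfect code by a shift
when $q\in\{3,4,5\}$, by an exchange when $q\in\{6,7\}$, and by an exchange or
a double exchange when $q=2$.
\end{theorem}

\begin{corollary}[One misplaced word]
\label{cor:one}
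Fix $q\geq2$. Let $n$ be sufficiently large, and suppose that $G^n$ contains a
perfect code. A second-best code can be obtained by replacing one word of a
perfect code if and only if $q\in\{3,4,5\}$.
\end{corollary}

Some restriction on the length is needed. At $(q,n)=(3,4)$, where $W(k)=14$, a
shift has scaled excess $26$ and an exchange has scaled excess $16$.

The next bound does not require a perfect code to exist.

\begin{theorem}[General lower bound]
\label{thm:lower}
Let $q\geq4$, and let $n$ be admissible and sufficiently large. Every $N$-word
code $\C$ with $H\geq1$ holes satisfies
\begin{equation}
\label{eq:power}
 \Ex(\C)\geq c\,n^{-7/2}\,q^n\,H^{\log_2(8/q)}.
\end{equation}
If $q\geq8$, then also $\Gamma_q(n)\geq c\,n^{-7/2}\,8^n$.
\end{theorem}

\begin{theorem}[Large alphabets]
\label{thm:large}
Let $q\geq4$ be a power of a prime $p$, and let $n$ be admissible. Then
\begin{equation}
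\label{eq:upper-one}
 \Gamma_q(n)\leq2q^{n-1}\left(\frac{16(q-2)}{q^2}\right)^{(n-1)/q}.
\end{equation}
If $n$ is sufficiently large, then also
\begin{equation}
\label{eq:upper-two}
 \Gamma_q(n)\leq(12p\ln q)^n.
\end{equation}
\end{theorem}

The ratio $16(q-2)/q^2$ is less than one for $q\geq14$. For these $q$, the
exponent of $H$ in \eqref{eq:power} is negative, so an excess as small as
\eqref{eq:upper-one} forces $H$ to be exponentially large. Removing a codeword
creates at most $V$ holes. The two theorems therefore give the following.

\begin{corollary}[Exponentially many holes]
\label{cor:holes}
Let $q\geq16$ be a prime power. For all sufficiently large admissible $n$,
every second-best code has at least $e^{cn}$ holes and differs from every
perfect code in at least $e^{cn}$ words.
\end{corollary}

\section{Spectral inputs}
\label{sec:spectral}

For a function $g$ on $G^n$, let $\|g\|$ and $\|g\|_1$ be its unnormalized
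$\ell_2$ and $\ell_1$ norms, and let $|g|_0$ be the size of its support. Let
$g_w$ be its projection onto the span of the characters of weight $w$. The
operator $Tg(x)\triangleq\sum_{y\in B(x,1)}g(y)$ multiplies $g_w$ by $q(k-w)$,
and $|q(k-w)|\leq V$. Define
\begin{equation}
\label{eq:S}
 S_t(g)\triangleq\sum_{x,y}g(x)\overline{g(y)}(1-t)^{d(x,y)}
 =\sum_{w=0}^n\bigl(q-(q-1)t\bigr)^{n-w}t^w\|g_w\|^2.
\end{equation}
The second expression follows by diagonalizing the kernel in each coordinate.
This is the usual noise-stability form. It is multiplicative on tensor
products and positive semidefinite for $0\leq t\leq q/(q-1)$.

Let $\theta$ be uniform on $[0,\pi]$, and put
\[
 \eps\triangleq\frac4q\sin^2\frac\theta2,
 \qquad\text{so that}\qquad
 0\leq\eps\leq\frac4q\leq\frac q{q-1},
 \qquad \E\,\eps^j=\binom{2j}jq^{-j}.
\]
Theorems~3.4 and~3.5 of \cite{Z} read, in this notation,
\[
 N^2\Dtwo(\C)=\sum_{w=1}^nW(w)\|(\one_\C)_w\|^2,
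 \qquad
 W(w)=q^{n-1}\E\bigl[(q-(q-1)\eps)^{n-w}\eps^{w-1}\bigr].
\]
For real $g$ with sum zero, put
\begin{equation}
\label{eq:Q}
 Q(g)\triangleq\E\frac{S_\eps(g)}{\eps}
 =q^{1-n}\sum_{w=1}^nW(w)\|g_w\|^2
 =-\sum_{x,y}g(x)g(y)\sum_{j=0}^{d(x,y)-1}\E(1-\eps)^j.
\end{equation}

To an $N$-word code $\C$ we attach the two functions
\[
 h\triangleq T\one_\C-1,
 \qquad
 \varphi\triangleq\sum_{w\neq0,k}(\one_\C)_w.
\]
The function $h$ is integer-valued, and it vanishes exactly when $\C$ is
perfect. We have $T\varphi=h$, and every solution of $Tg=h$ differs from
$\varphi$ only at weight $k$. Since
$\sum_{w\geq1}\|(\one_\C)_w\|^2=N^2(V-1)/q^n$, every real solution satisfies
\begin{gather}
 \Ex(\C)=\sum_{w=1}^n\bigl(W(w)-W(k)\bigr)\|g_w\|^2
 =q^{n-1}Q(g)-W(k)\|g\|^2,\label{eq:excess}\\
 \sum_{w=1}^nq(k-w)\|g_w\|^2=\sum_{x\in\C}h(x)\geq0.\label{eq:moment}
\end{gather}
In particular, this applies to $g=\one_\C-\one_\Pc$ for any perfect code $\Pc$.

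Replacing one word of $\Pc$ by a noncodeword at distance $d$ gives
\begin{equation}
\label{eq:one-word}
 \|g\|^2=2,\qquad Q(g)=2\sum_{j=0}^{d-1}\E(1-\eps)^j\geq2.
\end{equation}
Indeed, $\E(1-\eps)^j$ is the constant term of $((z+q-2+z^{-1})/q)^j$. A shift
gives equality, and for $q\geq3$ no other replacement does. For an exchange,
$g=(\one_\alpha-\one_\beta)\otimes(\one_y-\one_{y'})$ up to the order of the
coordinates, where $\alpha\neq\beta$ are symbols and $d(y,y')=2$. Hence
\begin{equation}
\label{eq:exchange}
 \|g\|^2=4,\qquad S_t(g)=4t^2(2-t),\qquad
 Q(g)=\frac{8(2q-3)}{q^2}=2-\frac{2(q-2)(q-6)}{q^2}.
\end{equation}
Every perfect code of length at least three contains two words at distance
three. When $n>3$, both modifications give nonperfect codes, because $k>2$ and
$g$ has a nonzero component of weight one or two. By \eqref{eq:excess}, an
exchange is then strictly better than every one-word replacement if $q=2$ or
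$q\geq6$. Thus Corollary~\ref{cor:one} follows from Theorem~\ref{thm:small}.

For lower bounds we must control the subtracted term in \eqref{eq:excess}. Put
\begin{gather*}
 a_n\triangleq W(k-1)-W(k),\qquad b_n\triangleq W(k-1)-2W(k)+W(k+1),\\
 F(t)\triangleq(q-(q-1)t)t^{q-1},\qquad R(t)\triangleq\frac t{q-(q-1)t}.
\end{gather*}
Then
\begin{equation}
\label{eq:tilt}
 W(k+j)=q^{n-1}\E\bigl[F(\eps)^mR(\eps)^j\bigr].
\end{equation}
The function $F$ increases strictly to $F(1)=1$ and then decreases, so
$W(k)=o(q^n)$. The positivity of $a_n$ and $b_n$ is proved in \cite{Z}. We need
a quantitative version, whose proof is in Appendix~\ref{app:slope}.

\begin{lemma}[Slope and curvature]
\label{lem:slope}
For sufficiently large $n$, $\min\{a_n,b_n\}\geq cW(k)/n$.
\end{lemma}

\begin{lemma}[Energy bounds from the excess]
\label{lem:control}
Let $n$ be admissible and sufficiently large. Every $N$-word code satisfies
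\begin{equation}
\label{eq:control-one}
 W(k)\|\varphi\|^2=O\bigl(n\,\Ex(\C)\bigr),\qquad
 q^{n-1}Q(h)=O\bigl(n^3\Ex(\C)\bigr).
\end{equation}
If $q\leq7$ and $I\triangleq[0.55,0.56]$, then every real solution of $Tg=h$
satisfies
\begin{equation}
\label{eq:control-two}
 q^{n-1}\E\left[\one_I(\eps)\frac{S_\eps(g)}\eps\right]
 \leq\Ex(\C)+e^{-cn}W(k)\|g\|^2.
\end{equation}
\end{lemma}

\begin{proof}
As a mixture of geometric sequences, $W$ is convex. Let
$\tau\triangleq\frac12\min\{a_n,b_n\}$. The convex sequence
$W(w)-W(k)+(a_n-\tau)(w-k)$ vanishes at $k$ and is at least $\tau$ at $k\pm1$,
hence at every $w\neq k$. Summing it against $\|\varphi_w\|^2$ and using
\eqref{eq:moment} gives $\Ex(\C)\geq\tau\|\varphi\|^2$. This proves the first
bound in \eqref{eq:control-one}. The second follows from \eqref{eq:excess} and
$Q(h)\leq V^2Q(\varphi)$.

Now let $q\leq7$, and let $W_I$ be the part of the expectation \eqref{eq:tilt}
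on which $\eps\in I$. Since $4/q>0.57$, we have $W(k)\geq cq^nF(0.57)^m$, while
$W_I(k-1)$ and $W_I(k)$ are $O(q^nF(0.56)^m)$. Both are therefore at most
$e^{-cn}W(k)$. The sequence $W'\triangleq W-W_I$ is convex, and
Lemma~\ref{lem:slope} gives $a'\triangleq W'(k-1)-W'(k)\geq0$. Thus
$W'(w)-W'(k)\geq a'(k-w)$ for all $w$. Equations \eqref{eq:excess} and
\eqref{eq:moment} yield $\Ex(\C)\geq\sum_w(W_I(w)-W_I(k))\|g_w\|^2$, which
implies \eqref{eq:control-two}.
\end{proof}

\section{Marginals and the general lower bound}
\label{sec:marginals}

For $J\subseteq[n]$, the \emph{marginal} $g^J$ is the function on $G^J$
obtained by summing $g$ over the other coordinates. Both $|g^J|_0$ and
$\|g^J\|_1$ are nondecreasing in $J$. All marginals on at most $d$ coordinates
vanish exactly when $g_0=\cdots=g_d=0$. We call $A$ a \emph{minimal set} of $g$
if it is minimal under inclusion subject to $g^A\neq0$.

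Write $J\sim t$ when each coordinate belongs to $J$ independently with
probability $t$. Two words agree on $J$ with probability $(1-t)^{d(x,y)}$, so
\begin{equation}
\label{eq:erasure}
 S_t(g)=\E_{J\sim t}\|g^J\|^2\qquad(0\leq t\leq1).
\end{equation}
If $g$ is integer-valued, then $\|g^J\|^2\geq\|g^J\|_1\geq|g^J|_0$.

Part (a) of the next lemma is the standard support bound for Latin trades.
Part (b) uses the induction on coordinates familiar from isoperimetric
inequalities on the cube.

\begin{lemma}[Supports of marginals]
\label{lem:support}
Let $u$ be a nonzero real function on $G^n$, and let $0<t\leq1$.
\begin{enumerate}
\item[(a)] If $u$ sums to zero along every line in $d$ of the coordinate
directions, then $|u|_0\geq2^d$. In particular, if $A$ is a minimal set of size
$d$, then $|u^J|_0\geq2^d$ for all $J\supseteq A$, and
$\E_{J\sim t}|u^J|_0\geq(2t)^d$.
\item[(b)] We have $\E_{J\sim t}|u^J|_0\geq|u|_0^{\log_2(2t)}$.
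\end{enumerate}
\end{lemma}

\begin{proof}
For (a), slice $u$ by the value of one of the $d$ coordinates. At least two
slices are nonzero, and they have zero sums in the other $d-1$ directions.
Induction gives the first claim. The others follow by applying it to $u^A$.

For (b), put $s\triangleq|u|_0$ and $\gamma\triangleq\log_2(2t)$. If
$t\leq1/2$, use (a) and $d\leq\log_2s$. Otherwise $0<\gamma\leq1$, and we use
induction on $n$, the case $n=0$ being trivial. Let the slices in the last
coordinate have supports of sizes $sx_\alpha$, and put
$x\triangleq\max_\alpha x_\alpha$. Their sum has support of size at least
$s(2x-1)_+$. By induction,
\[
 s^{-\gamma}\,\E_{J\sim t}|u^J|_0
 \geq t\sum_\alpha x_\alpha^\gamma+(1-t)(2x-1)_+^\gamma.
\]
If $x\leq1/2$, then $x_\alpha^\gamma\geq2^{1-\gamma}x_\alpha$, and the right
side is at least $t2^{1-\gamma}=1$. If $x\geq1/2$, it is at least
$tx^\gamma+t(1-x)^\gamma+(1-t)(2x-1)^\gamma$. This function is concave on
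$[1/2,1]$ and equals one at both endpoints.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The function $h$ sums to zero, equals $-1$ at the holes, and is a nonnegative
integer elsewhere. Hence $H\leq|h|_0\leq2H$. With probability at least
$cn^{-1/2}$, we have $\eps\geq(1-1/n)4/q$. On this event,
Lemma~\ref{lem:support}(b) and $\log_2|h|_0\leq n\log_2q$ give
\[
 S_\eps(h)/\eps\geq(2\eps)^{\log_2|h|_0}\geq c\,(8/q)^{\log_2|h|_0}.
\]
Together with \eqref{eq:control-one}, this proves \eqref{eq:power}. If
$q\geq8$, then $2\eps\leq1$, and Lemma~\ref{lem:support}(a) gives
$S_\eps(h)\geq(2\eps)^n\geq c(8/q)^n$ on the same event.
\end{proof}

\section{Small alphabets}
\label{sec:small}

We first show that a second-best code is a bounded modification of some perfect
code. We then minimize $Q$ over such modifications.

\subsection{Reduction to bounded modifications}

\begin{proposition}[Bounded distance]
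\label{prop:bounded}
Let $q\leq7$, let $n$ be sufficiently large, and suppose that $G^n$ contains a
perfect code. If $|\C|=N$ and $\Ex(\C)\leq2q^{n-1}$, then
$|\C\mathbin\triangle\Pc|=O(1)$ for some perfect code $\Pc$.
\end{proposition}

\begin{proof}
Choose any perfect code $\Pc_0$, and put $f\triangleq\one_\C-\one_{\Pc_0}$.
Then $Tf=h$, and $f^J=\varphi^J$ whenever $|J|<k$. Apply
\eqref{eq:control-two} to $\varphi$ and use \eqref{eq:control-one}. This gives
some $t\in I$ with $S_t(\varphi)=O(1)$. Hence $S_t(h)=O(n^2)$. Since
$2t\geq1.1$, Lemma~\ref{lem:support}(b) shows that
\begin{equation}
\label{eq:poly}
 |h|_0\leq n^{O(1)}.
\end{equation}

\emph{Step 1: the marginals of $f$ are sparse.}
We claim that
\[
 s\triangleq\max_{|L|\leq n/10}|f^L|_0=O(\sqrt n).
\]
Fix $L$ with $|L|\leq n/10$. If $q\geq3$, then $k-n/10>0.566n$. For $J\sim t$,
the event $|J\setminus L|<k-n/10$ therefore has probability at least $1/2$, and
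it is independent of $J\cap L$. On this event,
$\|\varphi^J\|^2=\|f^J\|^2\geq|f^{J\cap L}|_0$. Lemma~\ref{lem:support}(b) gives
$S_t(\varphi)\geq\frac12|f^L|_0^{\log_21.1}$, so in fact $s=O(1)$.

Let $q=2$. The symmetry $\eps\mapsto2-\eps$ allows us to replace $R^j$ in
\eqref{eq:tilt} by $\cosh(j\ln R)$. Since $\cosh(jx)-1\geq j^2(\cosh x-1)$ for
integers $j$, we get $W(k+j)-W(k)\geq a_nj^2$, and so
$\Ex(\C)\geq a_n\|h\|^2/4$. Here $W(k)=\binom{2m}m$, so Lemma~\ref{lem:slope}
gives $\|h\|_1\leq\|h\|^2=O(n^{3/2})$. Summing $Tf=h$ over the coordinates
outside $L$ yields
\[
 h^L(x)=(n-|L|+1)f^L(x)+\sum_{y\in G^L:\,d(x,y)=1}f^L(y).
\]
Thus $\|f^L\|_1\leq\|h\|_1/(n-2|L|)=O(\sqrt n)$.

\emph{Step 2: there is a sparse integer solution of $Tg=h$.}
Take a set attaining $s$. At most $s$ of its coordinates suffice to separate
the support points of its marginal. They form a set $L_0$ with
$|f^{L_0}|_0=s$. Suppose that $L\supseteq L_0$ and $|L|\leq n/10$. Above each
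support point of $f^{L_0}$ lies a support point of $f^L$. By maximality there
is exactly one, it carries the same value, and $f^L$ has no others.

Taking $L=L_0\cup\{i\}$ for each $i$ extends the $s$ points to words of $G^n$.
Let $g$ carry the corresponding values on these words and vanish elsewhere.
Then $g^L=f^L$ for all the sets $L$ just considered. Hence all marginals of
$f-g$ on at most $n/20$ coordinates vanish. The same holds for
$h-Tg=T(f-g)$, because $T$ preserves weights. If this function were nonzero,
Lemma~\ref{lem:support}(a) would give it at least $2^{n/20}$ support points.
It has at most $|h|_0+Vs$, so \eqref{eq:poly} forces $Tg=h$.

\emph{Step 3: this solution is bounded.}
Two balls of radius one share at most $q$ words, and $V>qs$. Thus each support
point of $g$ is the only one in some ball of radius one. It follows that
$\|g\|^2\leq\|h\|^2\leq V^2|h|_0\leq n^{O(1)}$. Applying
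\eqref{eq:control-two} to $g$ gives $S_{t'}(g)=O(1)$ for some $t'\in I$.
Lemma~\ref{lem:support}(b) now gives $s=O(1)$. The sets $J\supseteq L_0$
contribute at least $(t')^s\|g\|^2$ to \eqref{eq:erasure}, so $\|g\|^2=O(1)$.

\emph{Step 4: subtracting it leaves a perfect code.}
The integer-valued function $\omega\triangleq\one_\C-g$ satisfies $T\omega=1$.
If $\omega\geq0$, it is the indicator of a perfect code, and we are done.
Suppose that $\omega(x)<0$. Let $L_1$ consist of the coordinates in which $x$
differs from some support point of $g$ in $B(x,4)$. Let $U$ consist of $x$ and
its neighbors in the directions of $L_1$. Both sets have bounded size. Since
$T\one_\C=1+Tg$ is bounded, only $O(1)$ codewords lie within distance one of
$U$. Choose a coordinate $i\notin L_1$ in which all of them agree with $x$, and
a neighbor $y$ of $x$ in direction $i$.

The only support point of $g$ in $B(y,1)$ is $x$. As $T\omega(y)=1$, the set
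$B(y,1)\setminus\{x\}$ contains two codewords $v,v'$. They differ from $x$ in
coordinate $i$, so they are not within distance one of $U$. Consequently, they
arise from $y$ by changes in coordinates $j,j'\notin L_1\cup\{i\}$. Put $z=v$
if $j=j'$, and otherwise let $z$ be $y$ with both changes made. Then
$v,v'\in B(z,1)$. Moreover, $d(x,z)\leq3$, and $z$ differs from $x$ in at least
two coordinates outside $L_1$. Hence $g$ vanishes on $B(z,1)$, and
$T\omega(z)\geq2$, a contradiction.
\end{proof}

Call $g=\one_X-\one_Y$ a \emph{move} if $X$ and $Y$ are disjoint nonempty sets
of equal size and distinct words of $Y$ are at distance at least three. The
distance condition will be used in the following form:
\begin{equation}
\label{eq:star}
 \text{each word of $X$ has at most one neighbor in $Y$.}
\end{equation}
Put $\mu_q\triangleq\min\{2,8(2q-3)/q^2\}$. Thus $\mu_q=2$ for $q\leq6$, and
$\mu_7=88/49$.

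\begin{proposition}[Cheapest moves]
\label{prop:moves}
For $2\leq q\leq7$ and each integer $K$, there is $\eta>0$, independent of $n$,
with the following property. If a move satisfies $4\leq\|g\|^2\leq K$ and
$Q(g)<\mu_q+\eta$, then it is an exchange or, for $q=2$, a double exchange. A
binary double exchange has $Q(g)=2$.
\end{proposition}

The proof occupies the next three subsections. The alphabets of sizes two and
three need separate arguments because $\eps$ can exceed one.

\subsection{Alphabets of sizes four to seven}

Define
\[
 Q_1(g)\triangleq\E\bigl[\eps^{-1}\E_{J\sim\eps}\|g^J\|_1\bigr]\leq Q(g).
\]
Let $g$ be a move with $4\leq\|g\|^2\leq K$ that is not an exchange. For each
pair $x,y$ in its support, select $\min\{4,d(x,y)\}$ coordinates where they
differ. The selected set $L$ has size at most $2K^2$. The marginal $g^L$ is a
move of the same norm, it is not an exchange, and $Q_1(g^L)\leq Q_1(g)$. Up to
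relabeling coordinates, there are only finitely many such marginals. It is
therefore enough to prove the strict inequality $Q_1(g)>\mu_q$.

\emph{Case 1: some minimal set is a singleton $\{i\}$.}
Here $\|g^J\|_1\geq2$ for $J\ni i$, with strict inequality for $J=[n]$. Hence
$Q_1(g)>2$.

\emph{Case 2: all minimal sets have size two.}
By \eqref{eq:star}, $g^{[n]\setminus\{i\}}$ vanishes for at most one $i$. There
are thus at least two minimal sets. The set $J\sim t$ contains one of two given
pairs with probability at least $2t^2-t^3$, so
\begin{equation}
\label{eq:case-two}
 \E_{J\sim t}\|g^J\|_1\geq4t^2(2-t)\qquad(0\leq t\leq1).
\end{equation}
Hence $Q_1(g)\geq8(2q-3)/q^2$. Equality would require $\|g\|_1=4$ and exactly
two minimal sets, with a common coordinate $i$. Then $g^{[n]\setminus\{i\}}$
and $g^{\{i\}}$ both vanish, so
$g=(\one_\alpha-\one_\beta)\otimes(\one_y-\one_{y'})$. This function has
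$d(y,y')$ minimal sets, so it would be an exchange.

\emph{Case 3: some minimal set $A$ has size $d\geq3$.}
Put $M\triangleq\|g^A\|_1/2\geq2^{d-1}$. A line of $G^A$ is specified by a
direction $i\in A$ and a word $z\in G^{A\setminus\{i\}}$. Let $u_{i,z}$ be the
restriction of $g^{[n]\setminus\{i\}}$ to the words extending $z$. It is an
integer-valued function on $G^{[n]\setminus A}$ with sum zero.

In each direction, at least $2^{d-1}$ lines meet the support of $g^A$; to see
this, apply Lemma~\ref{lem:support}(a) to a nonzero slice. Each of these lines
passes through a point where $g^A>0$. There are at most $M$ such points, and we
fix a word of $X$ above each. If a line through the point has $u_{i,z}=0$, this
word has a neighbor in $Y$ in direction $i$. By \eqref{eq:star}, that happens
for at most one line through the point. So at least $d2^{d-1}-M$ of the
functions $u_{i,z}$ are nonzero.

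Put
\[
 e_j\triangleq\E(2\eps)^j=\binom{2j}j\left(\frac2q\right)^j,
 \qquad
 r_j\triangleq\E\bigl[(1-\eps)(2\eps)^j\bigr]=e_j-\frac{e_{j+1}}2,
\]
and let $e_*$ and $r_*$ be their minima over $j\geq2$. The sets $J\supseteq A$
contribute at least $2^{2-d}Me_{d-1}$ to $Q_1(g)$. A nonzero $u_{i,z}$ has a
minimal set of some size $\ell\geq1$. Through the sets $J$ with
$A\setminus J=\{i\}$, it contributes at least
$\E[\eps^{d-2}(1-\eps)(2\eps)^\ell]\geq2^{2-d}r_*$. Since $e_{d-1}\geq r_*$ and
$M\geq2^{d-1}$,
\[
 Q_1(g)\geq2^{2-d}\bigl(Me_{d-1}+(d2^{d-1}-M)r_*\bigr)
 \geq2e_{d-1}+2(d-1)r_*\geq2e_*+4r_*.
\]
Both $(e_j)$ and $(r_j)$ are moment sequences and hence log-convex. Each minimum
is therefore attained where the sequence first stops decreasing. This gives
\[
\begin{array}{c|c|c|c|c}
 q&e_*&r_*&2e_*+4r_*&\mu_q\\ \hline
 4&e_2=3/2&r_2=1/4&4&2\\
 5&e_2=24/25&r_2=8/25&16/5&2\\
 6&e_2=2/3&r_2=8/27&68/27&2\\
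 7&e_3=160/343&r_4=544/2401&4416/2401&4312/2401
\end{array}
\]
In every row $2e_*+4r_*>\mu_q$, as required.

\subsection{The ternary case}

We show that every ternary move with $\|g\|^2\geq4$ has $Q(g)>2.08$. First
consider $t=1+\sigma$ with $0<\sigma\leq1/3$. In one coordinate,
\[
 S_t(v)=(1-2\sigma)\sum_\alpha v_\alpha^2
 +\sigma\sum_{\alpha<\beta}(v_\alpha-v_\beta)^2
\]
is a weighted sum of squares of six integer linear forms. If $v\neq0$, the
forms that do not vanish at $v$ have total weight at least one: they include
either all three entries, or an entry and two differences. If $v$ also has sum
zero, at most one form vanishes, and the remaining weight is at least
$2-\sigma\geq5/3$.

By integrality, $S_t(g)$ is at least the total weight of the tensor products of
these forms that do not vanish at $g$. Let $A$ be a minimal set of size $d$.
Apply the forms one coordinate at a time, starting with $A$. At each coordinate
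of $A$, choices of weight at least $5/3$ keep the partly evaluated marginal
$g^A$ nonzero. At each later coordinate, choices of weight at least one keep
the partly evaluated $g$ nonzero. Thus $S_t(g)\geq(5/3)^d$. Since
$\Pr(\eps>1)=1/3$ and $\eps\leq4/3$, the range $\eps>1$ contributes at least
$\frac14(5/3)^d$ to $Q(g)$.

For the other range, put $\nu_j\triangleq\E[\eps^j\one_{\{\eps\leq1\}}]$.
Direct integration gives
\[
 \nu_0=\frac23,\qquad
 \nu_1=\frac49-\frac{\sqrt3}{3\pi}=0.2606\ldots,\qquad
 \nu_2=\frac49-\frac{\sqrt3}{2\pi}=0.1687\ldots.
\]
As $2\nu_2>\nu_1$, log-convexity shows that $2^j\nu_j$ increases for $j\geq1$.
We use the same three cases as before. In Case~3, Lemma~\ref{lem:support}(a)
gives $Q(g)\geq8\nu_2+\frac14(5/3)^3>2.5$. In Case~2, \eqref{eq:case-two} gives
$Q(g)\geq8\nu_1-4\nu_2+25/36>2.1$.

In Case~1, choose $A$ minimal subject to $i\in A$ and $\|g^A\|_1\geq4$, and put
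$j\triangleq|A|$. Then
\[
 Q(g)\geq2\nu_0+(\|g^A\|_1-2)\nu_{j-1}+\frac5{12}.
\]
If $j\leq3$, the middle term is at least $2\nu_2$. Suppose that $j\geq4$. On
every proper subset of $A$ containing $i$, the marginal is a difference of two
point masses. The marginals on pairs containing $i$ determine $x,y\in G^A$ such
that $g^A-\one_x+\one_y$ has zero sums in all $j-1$ directions other than $i$.
This function is nonzero, so $\|g^A\|_1\geq2^{j-1}-2$. The middle term is then
at least $2^{j-2}\nu_{j-1}\geq2\nu_2$. In either event,
$Q(g)\geq7/4+2\nu_2>2.08$.

\subsection{The binary case}

Append a parity bit to each word in the support of $g$, and call the resulting
function $\bar g$. The odd moments of $1-\eps=\cos\theta$ vanish, so the last
expression in \eqref{eq:Q} gives $Q(g)=Q(\bar g)$. All distances in the support
of $\bar g$ are even. Averaging over $\theta$ and $\pi-\theta$ therefore gives
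\[
 Q(g)=\E\frac{S_t(\bar g)}{1-\rho^2},
 \qquad\text{where }\rho\triangleq|\cos\theta|,\quad t\triangleq1-\rho.
\]

Call a set of coordinates \emph{odd} if an odd number of support words of
$\bar g$ equal one throughout it. The empty set is not odd, but the set of ones
of a support word of maximum weight is odd. Let $d\geq1$ be the least size of
an odd set, and let $\mathcal F$ be the family of odd $d$-sets. For
$A\in\mathcal F$, inclusion--exclusion shows that all $2^d$ values of
$\bar g^A$ are odd. Writing $\Pi$ for the probability that $J\sim t$ contains a
member of $\mathcal F$, we obtain
\begin{equation}
\label{eq:binary}
 S_t(\bar g)\geq2^d\,\Pi+t^K\one_{\{\|g\|^2>2^d\}}.
\end{equation}
The last term comes from the sets $J$ that contain a fixed set of at most $K$
coordinates separating the support.

The support words have even weight, and no $(d-1)$-set is odd. Counting the
ones outside a $(d-1)$-set shows that it lies in an even number of members of
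$\mathcal F$. Thus, for $A\in\mathcal F$ and $i\in A$, another member contains
$A\setminus\{i\}$. Considering separately the events $J\supseteq A$ and
$A\setminus J=\{i\}$ gives
\[
 \Pi\geq t^d(1+d\rho).
\]
If $d=1$, then \eqref{eq:binary} yields $Q(g)\geq2+\E t^K$. If $d\geq3$, the
inequality $1+d\rho\geq(1+\rho)^2$ yields
\[
 Q(g)\geq2^d\,\E\bigl[(1-\rho)^{d-2}(1-\rho^2)\bigr].
\]
The right side is log-convex in $d$. It equals $2$ at $d=2$ and $4-16/(3\pi)$
at $d=3$, so it exceeds $2.3$ for all $d\geq3$.

Let $d=2$. The marginals on single coordinates are then even. If one of them is
nonzero, we have $S_t(\bar g)\geq4t$ and
$Q(g)\geq4\E(1+\rho)^{-1}=8/\pi>2.5$. Suppose that they all vanish. The graph
$\mathcal F$ has even degrees. If $|x|$ denotes Hamming weight, its number of
edges is congruent modulo two to
\[
 \sum_x\bar g(x)\binom{|x|}2\equiv\sum_x\bar g(x)\frac{|x|}2=0.
\]
It is therefore a union of edge-disjoint cycles other than a single triangle.
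Hence it contains a four-cycle, a path on five vertices, or two disjoint
triangles. The probabilities that $J$ contains an edge of these graphs are,
respectively,
\[
 (1-\rho^2)^2,\qquad(1-\rho^2)^2+t^3\rho^2,\qquad
 (1-\rho^2)^2+2t^2\rho^2(\rho^2+4t\rho+t^2).
\]
Since $4\E(1-\rho^2)=2$, \eqref{eq:binary} gives $Q(g)\geq2+\E t^K$ unless
$\|g\|^2=4$.

In that last situation, the vanishing marginals mean that the two positive
words arise from the two negative words by swapping symbols. Let $\ell$ of the
differing coordinates be swapped and $\ell'$ be kept. Both numbers are positive
and even, and $S_t(\bar g)=4(1-\rho^\ell)(1-\rho^{\ell'})$. If $\ell=\ell'=2$,
then $Q(g)=2$; after the parity bit is deleted, these moves are exactly the
exchanges and double exchanges. Otherwise $Q(g)\geq4\E(1-\rho^4)=5/2$. This
completes the proof of Proposition~\ref{prop:moves}.

\subsection{Completion of the classification}

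\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $\C$ be second-best. Comparison with a shift and an exchange gives
$\Ex(\C)\leq\mu_qq^{n-1}$. By Proposition~\ref{prop:bounded}, there is a
perfect code $\Pc$ for which $g=\one_\C-\one_\Pc$ is a move of bounded norm.
Since $W(k)=o(q^n)$, equation \eqref{eq:excess} gives $Q(g)\leq\mu_q+o(1)$. By
Proposition~\ref{prop:moves}, $g$ is a one-word replacement, an exchange, or a
binary double exchange.

For $q\in\{3,4,5\}$, equations \eqref{eq:one-word} and \eqref{eq:exchange}
leave only the shift. For $q\in\{2,6,7\}$, they show that an exchange is
strictly better than every one-word replacement. For $q=2$, a double exchange
has the same $Q$ and the same norm as an exchange. Finally, \eqref{eq:excess}
gives the stated values, and they do not depend on $\Pc$.
\end{proof}

\section{Large alphabets}
\label{sec:large}

Two words at distance two with opposite signs have $S_t=2t(2-t)$. For
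$q\geq14$, this is less than one over the whole range of $\eps$, so tensor
powers of the pair have exponentially small energy. To use them, we need a
perfect code that contains their negative part. We take it from the quasigroup
construction of Phelps \cite{Phelps}; see also \cite{HK}.

\begin{proof}[Proof of \eqref{eq:upper-one}]
Take $G=\F_q$. The number $m=(n-1)/q$ is again the length of a Hamming code
$\mathcal H$, where $\mathcal H=\{0\}$ if $m=1$. A Latin square of order two
embeds in one of any order at least four \cite{Evans}. We may therefore choose
a quasigroup operation $*$ on $\F_q$ that restricts to addition modulo two on
$\{0,1\}$. For a block $v=(v_\alpha)_{\alpha\in\F_q}$, put
$\sigma(v)\triangleq\sum_\alpha v_\alpha$ and
$\tau(v)\triangleq\sum_\alpha\alpha v_\alpha$. Let $\Pc$ consist of the words
$(v^1,\ldots,v^m,z)$ with
\[
 (\sigma(v^1),\ldots,\sigma(v^m))\in\mathcal H,
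 \qquad z=\tau(v^1)*\cdots*\tau(v^m),
\]
where the product is bracketed from the left.

This code is perfect. If a word satisfies the first condition, the only
codeword within distance one is obtained by correcting $z$. Otherwise,
$\mathcal H$ determines a block and a nonzero increment $\lambda$ of its
$\sigma$-value. Adding $\lambda$ in position $\alpha$ changes $\tau$ by
$\alpha\lambda$, and exactly one $\alpha$ satisfies the second condition.

Let $u$ be the block with entry $1$ in position $1$, entry $-1$ in position
$0$, and zeros elsewhere. Then $\sigma(u)=0$ and $\tau(u)=1$. Put
\[
 g\triangleq(\one_{\mathbf 0}-\one_u)^{\otimes m}\otimes(\one_1-\one_0).
\]
A support word of $g$ belongs to $\Pc$ exactly when its last symbol is the
parity of the number of blocks equal to $u$, that is, exactly when $g=-1$
there. Thus $\one_\Pc+g$ is the indicator of an $N$-word code $\C$. The
function $g$ has a nonzero marginal on $m+1<k$ coordinates, so $Tg\neq0$ and
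$\C$ is not perfect. Finally, $S_t(g)=2t\,(2t(2-t))^m$. Since
$\eps\leq4/q\leq1$, equation \eqref{eq:excess} gives
\[
 \Ex(\C)\leq q^{n-1}Q(g)\leq2q^{n-1}\bigl(16(q-2)/q^2\bigr)^m.\qedhere
\]
\end{proof}

This construction uses only two coordinates of each block. In small
characteristic we can use all coordinates, by translating the part of a Hamming
code that lies in a product of additive subgroups.

\begin{proof}[Proof of \eqref{eq:upper-two}]
Let $j$ be the least power of $p$ with $j\geq\ln q$, so that $2\leq j<p\ln q$.
If $j\geq q$, a shift already proves the bound. Otherwise, fix an additive
subgroup $\Sigma\subset\F_q$ of order $j$ and a nontrivial additive character
$\psi$. Let $\Pc$ be the Hamming code of length $n$. Its dual has $V-1$ nonzero
words, each of weight $k$.

Choose $\lambda_1,\ldots,\lambda_n\in\F_q^*$ independently and uniformly. For
nonzero $\xi\in\Pc^\perp$, let $z(\xi)$ count the coordinates $i$ for which
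$x\mapsto\psi(\xi_ix)$ is trivial on $\lambda_i\Sigma$. Its mean is
\[
 m+k\,\frac{q/j-1}{q-1}\leq\frac nj+1.
\]
For large $n$, Hoeffding's inequality and a union bound provide a choice with
$z(\xi)\leq z_0\triangleq n/j+n^{2/3}$ for all these $\xi$.

Put $\mathcal B\triangleq\prod_i\lambda_i\Sigma$ and
$Y\triangleq\Pc\cap\mathcal B$. Take a nonzero $v\in\mathcal B$ supported on the
first coordinate, and obtain $\C$ from $\Pc$ by replacing $Y$ with $Y+v$. With
$\chi_\xi(x)\triangleq\psi(\xi\cdot x)$, the corresponding move is
\[
 g=\frac1V\sum_{\xi\in\Pc^\perp\setminus\{0\}}
 \bigl(\overline{\chi_\xi(v)}-1\bigr)\one_{\mathcal B}\chi_\xi.
\]
To see that $\C$ is not perfect, let $y$ be $v$ with its second symbol replaced
by an element outside $\lambda_2\Sigma$. The words of $\mathcal B\cap B(y,1)$
have weight one or two, so none belongs to $Y$, while $v\in Y+v$. Hence
$Tg(y)>0$.

Each $\one_{\mathcal B}\chi_\xi$ is a tensor product. For $0\leq t\leq1$, a
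factor contributes $tj$ to $S_t$ if its character is nontrivial on the
subgroup, and $tj+(1-t)j^2\leq j^2$ otherwise. The triangle inequality for
$S_t^{1/2}$ gives $S_t(g)\leq4j^{n+z_0}t^{n-z_0}$. Therefore
\[
 \Ex(\C)\leq q^{n-1}Q(g)\leq(4j)^n(jq/4)^{z_0}.
\]
Since $(jq/4)^{1/j}\leq e^{1+1/(4e)}<3$, the right side is at most $(12j)^n$
for large $n$.
\end{proof}

\section{Conclusion}

For long codes at the parameters of a perfect code, the second-best code
depends on the alphabet. It differs from a perfect code by one replaced word
for $q\in\{3,4,5\}$, by two for $q\in\{2,6,7\}$, and by exponentially many for
prime powers $q\geq16$.

\paragraph{Intermediate alphabets}
For $q=8$, our bounds determine $\Gamma_q(n)$ only up to a polynomial factor.
For $q\in\{9,11,13\}$, we expect $\Gamma_q(n)=q^{n-o(n)}$, because the pair used
in Section~\ref{sec:large} no longer has energy below one at $t=4/q$. We have
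not proved this. Our reduction to bounded moves needs values $\eps>1/2$, which
occur only for $q\leq7$.

\paragraph{Growth for large alphabets}
In fixed characteristic, the exponential growth rate of the gap lies between
$8$ and $O(\log q)$ for $q\geq8$. We do not know whether it is unbounded, or
whether the logarithmic upper bound holds over prime fields.

\paragraph{Short codes and larger radii}
We have not computed the least length from which Theorem~\ref{thm:small} holds.
The second-best codes at the two Golay parameters also remain to be found.

\appendix

\section{The slope estimate}
\label{app:slope}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
Let $\E^*$ denote expectation for the law of $\eps$ reweighted by $F(\eps)^m$.
By \eqref{eq:tilt},
\[
 \frac{a_n}{W(k)}=q\,\E^*\frac{1-\eps}\eps,
 \qquad
 \frac{b_n}{W(k)}=q^2\,\E^*\frac{(1-\eps)^2}{\eps(q-(q-1)\eps)}
 \geq\frac{q^2}4\,\E^*(1-\eps)^2.
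\]
For $q\geq5$, we have $1-\eps\geq1/5$. For $q\leq4$, the function $F$ has a
nondegenerate maximum at one. Near that point, the density of $\eps$ is
comparable to a constant if $q\leq3$ and to $(1-\eps)^{-1/2}$ if $q=4$.
Laplace's method shows that $\E^*(1-\eps)^2$ has order $1/m$. Thus
$b_n\geq cW(k)/n$ for every $q$.

If $q\geq4$, then $R(\eps)\leq1$, so $W(k+1)\leq W(k)$ and $a_n\geq b_n$. If
$q=2$, the symmetry $\eps\mapsto2-\eps$ gives $a_n=b_n/2$.

Let $q=3$, and write $\eps=1+x$. Then $F=1-3x^2-2x^3$, and the density of $x$
is proportional to $((1+x)(1-3x))^{-1/2}=1+x+O(x^2)$. The product of this
expression with $(1-\eps)/\eps$ is $-x+O(|x|^3)$. The region $|x|>m^{-2/5}$
contributes less than any power of $1/m$. In its complement,
\[
 F^m=e^{-3mx^2}\bigl(1-2mx^3+O(mx^4+m^2x^6)\bigr).
\]
The leading odd term integrates to zero. A centered Gaussian of variance
$1/(6m)$ has fourth moment $1/(12m^2)$, so
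\[
 \frac{a_n}{W(k)}=3\cdot\frac{2m}{12m^2}+O(m^{-3/2})
 =\frac1{2m}+O(m^{-3/2}).\qedhere
\]
\end{proof}

\end{document}
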